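# Learning Hydrogen Storage References from Historical Years: Worst-Case Limits Set by the Battery and the Electrolyzer Minimum Load

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage methods for microgrids with hybrid hydrogen-battery storage learn a hydrogen state-of-charge (SoC) reference from past years and track it online. This paper asks how many independent years a controller needs to come within $\varepsilon$ per time slot of the best fixed reference, when the weather within a year may be arbitrarily dependent. We use a simplified dispatch model with finite-precision data, free disposal, observation of the current slot, and rate-limited references on a grid. Let $D$ be the duration of the hydrogen store in slots. For an explicit family of plants with an electrolyzer minimum load and a lossless battery, the requirement is $\Theta(D/\varepsilon^2)$ years in the worst case over weather laws and tracking penalties. This holds for $\varepsilon$ between order $1/D$ and a small constant. The lower bound covers every learning and control method, including scenario generation. If the conversion curve is convex, which excludes a minimum load, or if there is no battery, then $O(\varepsilon^{-7}\log^5 D)$ years suffice. At fixed accuracy, the two features together therefore raise the data requirement from polylogarithmic to linear in the duration.

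**Highlights**

- A lower bound on historical years that applies to every controller
- A matching upper bound when the battery is lossless
- Polylogarithmically many years with convex conversion or without a battery
- A mechanism by which the battery remembers one slot of the reference for a season

## 1. Introduction

### 1.1 Background and motivation

A microgrid with seasonal hydrogen storage must decide how much fuel to spend on reserves long before it learns whether they are needed. Forecasts do not reach that far, so the guidance has to come from earlier years.

Qi, Huang, Fan and Xu [1] turn historical years into an SoC reference, and then minimize the current cost plus a quadratic penalty for leaving it. Their plant combines a battery with a piecewise linear hydrogen model that includes a minimum electrolyzer load. They report gains from additional historical references and call for more historical or generated scenarios. In their Elia study, nine training years guide a store lasting 400 hours, or 1600 slots. We ask how far more years, or any better use of them, can improve the guarantees of such a framework.

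### 1.2 Literature review

Tracking a historical hydrogen reference was proposed in [2] and made prediction-free in [1]. The regret theorem in [1] concerns the online stage once the reference is given. The sequel [3] replaces the hydrogen model by a convex hull. It also includes the error of kernel regression in the regret bound, under smoothness conditions on the regression problem. Neither [1] nor [3] gives a lower bound on the number of years.

The closest statistical results come from inventory theory. Xie, Ma and Xin [4] use the same sampling model as this paper: independent trajectories with arbitrary internal dependence, and the best time-varying target as the benchmark. They prove that $O(\varepsilon^{-2})$ trajectories suffice for base-stock policies, whatever the horizon. That theorem concerns one stock with no order capacity and no fixed cost. Their lower bounds that grow with the horizon concern uniform generalization within a policy class, and leave controllers outside the class unrestricted. Minimax bounds for independent demands are given in [5].

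For adversarial inputs, Asgari and Neely [6] and Asgari [7] study one leaky store with convex costs. The minimax dependence on its retention time is found in [7], against disturbance-action policies.

Several of our tools are standard:

- Blocks that reset, demand a commitment and then reveal a random outcome appear in [7] and earlier work on learning with memory. We analyze ours by Assouad's method [8].
- The general upper bound combines perturbed leaders [9], switching between simulated algorithms [10] and online-to-batch conversion [11].
- The polylogarithmic bound adapts the sampling-with-margins argument of [12], a form of Maurey's empirical method, to trajectories.

### 1.3 Research gap

Table 1 summarizes the comparison. To our knowledge, two questions have not been answered.

(1) Targets for a single stock can be learned from a number of trajectories that does not depend on the horizon. Can any controller achieve a similar guarantee for hybrid storage?

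(2) Convexifying the hydrogen model is known to save computation [3]. Does it also change the amount of data required?

**Table 1.** Guarantees for learning storage targets.

| Reference | Plant | Guarantee |
|---|---|---|
| [1] | Battery and nonconvex hydrogen | Online regret for a given reference |
| [3] | Battery and convexified hydrogen | Regret under regression assumptions |
| [4] | One uncapacitated stock, no fixed cost | $\Theta(\varepsilon^{-2})$ trajectories |
| Corollary 1 | Lossless battery and minimum load, under Assumption 3 | $\Theta(D\varepsilon^{-2})$ years for small $\varepsilon\gtrsim1/D$ |
| Theorem 3 | Convex conversion, or no battery | $O(\varepsilon^{-7}\log^5D)$ years |

### 1.4 Contributions

In the model of Sections 2 and 3, we prove three results.

**(1) Lower bound.** With a minimum load and a lossless battery, under the conditions of Corollary 1, every controller needs $\Omega(D/\varepsilon^2)$ years. The references that cause this take only two adjacent values.

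**(2) Matching upper bound.** For every plant in the model, $O(D/\varepsilon^2)$ years suffice. This step uses known techniques and shows that the lower bound is sharp.

**(3) Source of the difficulty.** With convex conversion, or without a battery, $O(\varepsilon^{-7}\log^5D)$ years suffice. The lower bound therefore needs both features.

### 1.5 Paper organization

Section 2 models the storage, and Section 3 formulates the learning problem. Section 4 gives the tight bounds. Section 5 treats the two easier kinds of plant, and Section 6 concludes. The proofs are in the appendices.

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $T,\ N$ | Slots per year and number of historical years |
| $D,\ B$ | Hydrogen and battery capacities |
| $E_t,\ b_t$ | Hydrogen and battery levels after slot $t$ |
| $u_t,\ v_t$ | Changes of these levels in slot $t$ |
| $m,\ \eta,\ \beta$ | Minimum load, hydrogen efficiency and battery efficiency |
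| $G,\ \kappa$ | Diesel rating and price of lost load |
| $r_t,\ \varphi$ | SoC reference and penalty coefficient |

## 2. Hybrid hydrogen-battery storage model

### 2.1 Hydrogen storage model

One unit of hydrogen is the rated output of the electrolyzer in one slot. The integer capacity $D$ is then also the duration, and

$$E_t=E_{t-1}+u_t\in[0,D],\qquad u_t\in[-1,1].\tag{1}$$

A change $u$ draws $p(u)$ units of electricity. Negative values represent fuel cell output.

*Assumption 1.* The curve $p$ is nondecreasing, lower semicontinuous and piecewise linear with finitely many pieces. It is 1-Lipschitz on $[-1,0]$, with $p(0)=0$ and $p(1)\le1$.

This allows power-dependent efficiency. With constant round-trip efficiency $\eta\in(0,1]$ and minimum load $m$, the curve is

$$p(u)=\eta u\quad(u\le0),\qquad p(u)=\max\{u,m\}\quad(u>0).\tag{2}$$

An electrolyzer asked for less than $m$ runs at $m$ and vents the excess. The curve (2) is convex exactly when $m=0$.

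### 2.2 Battery model

The battery satisfies $b_t=b_{t-1}+v_t\in[0,B]$. It draws $\psi(v)=\max\{v,v/\beta\}$, where $\beta\in(0,1]$ is its round-trip efficiency. The initial levels are known, and $E_0$ is an integer.

## 3. Long-term energy management from historical years

### 3.1 Microgrid structure

The weather in slot $t$ is a pair $\xi_t=(\xi^R_t,\xi^L_t)$ of nonnegative renewable output and load, taken from a set $\Xi$. The net surplus is $s_t=\xi_t^R-\xi_t^L$. Diesel costs 1 per unit up to its rating $G$, lost load costs $\kappa>1$, and excess electricity is discarded for free. A storage draw $y=p(u_t)+\psi(v_t)$ therefore costs

$$C_t(y)=(y-s_t)_++(\kappa-1)(y-s_t-G)_+\qquad\text{for }y\le\xi^R_t+G.\tag{3}$$

Larger draws are infeasible and have cost $+\infty$. The function $C_t$ is convex and nondecreasing.

*Assumption 2.* We have $G\ge1$, $D\ge10$ and $T\ge4D$. The set $\Xi$ is finite, and the data defining $\Xi$, $G$ and $p$ are rational.

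We call $(p,B,\beta,G,\kappa,\Xi)$ the *plant*. Implied constants depend only on the plant, and never on $D,T,N,\varepsilon$ or $\varphi$. In particular, every feasible slot cost is $O(1)$.

Compared with [1], this model allows disposal and uses one limit for both directions of hydrogen flow. It omits ramping, wear costs, self-discharge, the battery power limit and terminal constraints.

### 3.2 Reference tracking

Given a reference $r$ and a coefficient $\varphi>0$, the *tracker* solves the real-time problem $(\mathbf P_3)$ of [1] exactly. It takes the smallest feasible minimizer

$$u_t\in\arg\min_u\ C_t\big(p(u)-b_{t-1}\big)+\varphi\,(E_{t-1}+u-r_t)^2,\tag{4}$$

and keeps any spare energy in the battery:

$$b_t=\min\big\{B,\ [\,b_{t-1}+\psi^{-1}(s_t-p(u_t))\,]_+\big\}.\tag{5}$$

Its slot cost is $C_t(p(u_t)-b_{t-1})$. Let $J(r,\xi)$ be the sum of these costs over the year. The penalty is not part of this sum.

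The benchmark references lie on the unit grid and respect the flow limit:

$$\mathcal R=\{r\in\{0,\dots,D\}^T:\ |r_{t+1}-r_t|\le1\text{ for all }t<T\}.$$

### 3.3 Problem formulation

Years are independent draws from an unknown law $\mathbb P$ on $\Xi^T$. A *learner* knows the model and $\varphi$, receives $N\ge1$ years, and then operates a new year. It may choose any feasible $(u_t,v_t)$ using the historical years, $\xi_1,\dots,\xi_t$ and its own randomness. It need not track a reference. Its regret is

$$\mathrm{Reg}=\mathbb E[\text{cost of the learner in the new year}]-\min_{r\in\mathcal R}\mathbb E\,J(r,\xi).\tag{6}$$

Let $N^*(\varepsilon)$ be the least $N$ such that, for every $\varphi>0$, some learner has $\mathrm{Reg}\le\varepsilon T$ under every law.

## 4. Data requirement of the hybrid plant

### 4.1 Motivations

When the surplus is below the minimum load, the tracker alternates between charging the battery and running the electrolyzer. Table 2 shows two such cycles under the same weather and the same reference. Neither wastes energy, but only the second turns diesel into hydrogen.

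**Table 2.** Two cycles with a lossless battery, in units of $m/5$, for the setting of Theorem 1.

| Starting battery level | Surplus 2 | Surplus 3 | Surplus 3 | Surplus 2 | Hydrogen | Diesel |
|---|---|---|---|---|---|---|
| 0 | store | run at 5 | store | run at 5 | 10 | 0 |
| 2 | run at 5 | store | run at 6 | store | 11 | 1 |

Suppose that the first wind of a season arrives on one of order $D$ possible dates. The reference value on that date can select the cycle, and the battery then preserves the choice. One reference can thus specify order $D$ separate decisions, each about a reserve of order $D$. A historical year is informative about only one of these decisions per season.

### 4.2 Performance of an arbitrary learner

*Assumption 3.* The curve $p$ is (2), with $0<m\le1/2$ and $\kappa\eta>1$. The battery has $B\ge m$ and $\beta\ge0.9$. The set $\Xi$ realizes the net surpluses $1,\ 0,\ 2m/5,\ 3m/5$ and $-(G+B+1)$.

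**Theorem 1.** *Let Assumptions 1–3 hold and let $\varphi=1/(5(D-1))$. There are constants $c_1,c_2>0$, depending only on the plant, such that for every $N$ and every learner some law gives*

$$\frac{\mathrm{Reg}}{T}\ \ge\ c_1\min\Big\{1,\sqrt{D/N}\Big\}-\frac{c_2}{D}-(1-\beta).\tag{7}$$

*This remains true if the benchmark is restricted to references in $\{D-1,D\}^T$.*

The proof is in Appendix A.

**Remark 1 (Generated scenarios).** Kernel regression, scenario generators trained on the $N$ years, and online tuning are all learners in the sense of Section 3.3. So are feasible controllers that act before observing the current slot. Inequality (7) applies to all of them.

**Remark 2 (Forecasts).** If the learner also sees the next $W$ slots exactly, (7) holds with $c_2(1+W)/D$ in place of $c_2/D$. This is shown at the end of Appendix A.

### 4.3 A matching learner

**Theorem 2.** *Under Assumptions 1 and 2, for every $\varphi>0$ some learner has $\mathrm{Reg}=O(T\sqrt{D/N})$ under every law.*

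The proof is in Appendix B.

**Corollary 1.** *Under Assumptions 1–3 with $\beta=1$, and for $c_2/D\le\varepsilon<c_1/2$,*

$$N^*(\varepsilon)=\Theta(D/\varepsilon^2).$$

*Proof.* By (7), accuracy $\varepsilon$ forces $c_1\min\{1,\sqrt{D/N}\}\le2\varepsilon<c_1$. Hence $N\ge c_1^2D/(4\varepsilon^2)$. Theorem 2 gives the upper bound. ∎

## 5. Plants with convex conversion or without a battery

### 5.1 Motivations

We consider two cases:

- **(a)** The curve $p$ is convex, and the battery is arbitrary.
- **(b)** There is no battery, so $B=0$, and $p$ may be nonconvex.

Even in case (a), the tracker can be unstable. Take (2) with $m=0$ and $\eta=1/2$, and let $\beta=1$, $B\ge1/2$, $r\equiv D$ and $\varphi<1/(4D)$. Let days with surplus $1/2$ alternate with nights with deficit $1/2$.

Start with an empty battery and a hydrogen shortfall $z\le1/2$. During the day, the tracker sends $z$ to the electrolyzer. At night the battery is short by $z$, and the fuel cell uses $2z$ of hydrogen to cover it. The shortfall has doubled. We therefore compare the tracker with a stable optimistic model.

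### 5.2 Optimistic block model

In case (a), let $\mathcal S=\{0,\dots,D\}$. In case (b), let $\mathcal S\subset[0,D]$ be a set of size $O(D)$ that contains these integers and every level a tracker can reach. Appendix C.1 constructs such a set.

Let $1/\varepsilon$ be an integer, and put

$$h=\lceil\log_2D\rceil,\qquad \ell=h/\varepsilon^2,\qquad K=\lfloor T/\ell\rfloor.$$

Cut the year into $K$ blocks of $\ell$ slots and a remainder. For given $r$ and $\xi$, run the tracker through block $k$ from hydrogen level $j$ and a full battery. Let $F_k(j)$ be its final hydrogen level and $V_k(j)$ its cost. For $e\in[0,D]$, define

$$\Phi_k(e)=\max_{j\in\mathcal S}\big[F_k(j)-(j-e-1)_+\big],\qquad \Psi_k(e)=\min_{j\in\mathcal S,\ j\le e+1}V_k(j).\tag{8}$$

These are optimistic values of the final level and of the cost. In each of our two cases, one of them is essentially guaranteed by a comparison argument, and the other can be approached by online learning.

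Let $\nu(k)$ be the largest power of two dividing $k$. The learner maintains a virtual level with margins on all time scales:

$$\hat e_0=E_0,\qquad \hat e_k=\min\{D,\ \Phi_k(\hat e_{k-1})+2\nu(k)/\varepsilon\}.\tag{9}$$

### 5.3 Two-stage algorithm and its performance

**Algorithm 1.**

*Stage 1: Offline.* Choose $\hat r\in\mathcal R$ with the least average of $J$ over the historical years.

*Stage 2: Online.* In block $k$, put $e=\hat e_{k-1}$ and simulate the trackers of Section 5.2 with reference $\hat r$.

1. In each slot, select a simulation by the perturbed leader rule of Lemma 1 (Appendix B), with $\alpha=\varepsilon$.
   - In case (a), the candidates start at $j\in\mathcal S$ with $j\ge j_0:=\min\{D,\lfloor e\rfloor+1\}$. Their loss is $(1-u_t)/2$.
   - In case (b), the candidates start at $j\in\mathcal S$ with $j\le e+1$. Their loss is the slot cost, scaled to $[0,1]$.
2. Whenever a block starts or the selection changes, pause for $\lceil B/\beta\rceil$ slots. During the pause, request $u=0$ and fill the battery.
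3. In other slots, request the decisions $(u,v)$ of the selected simulation, and truncate them to the actual storage bounds.
4. At the end of the block, apply (9).

Both stores stay idle in the remainder of the year.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that $p$ is convex or $B=0$. Then, for $0<\varepsilon\le1$,*

$$N^*(\varepsilon)=O(\varepsilon^{-7}\log^5D).$$

The proof is in Appendix C. It uses Algorithm 1, except for small $D$, where Theorem 2 suffices. Theorem 3 applies to every plant of Corollary 1 once either $m$ or $B$ is set to zero.

## 6. Conclusion

Within the model studied here, we reach two conclusions.

(1) For the plants and accuracies of Corollary 1, matching the best fixed reference takes a number of years proportional to the storage duration in the worst case. No change of learning method avoids this.

(2) The cause is the combination of a battery with nonconvex conversion. Either feature alone permits a polylogarithmic number of years at fixed accuracy.

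The lower bound uses designed weather laws and one penalty coefficient of order $1/D$. Its constant $c_1$ is small, so it tolerates only small battery losses and gives no numerical estimate for the data sets of [1]. The learners in Theorems 2 and 3 are not claimed to be computationally efficient. The sharp exponents in Theorem 3, and the effect of substantial battery losses on the lower bound, remain open.

## Appendix A. Proof of the lower bound

### A.1 Weather laws

Put $a=m/5$, $n=\lfloor D/10\rfloor\ge D/20$, $q=1/(\kappa\eta)<1$, and

$$\delta=\frac{a(1-q)}{100}\min\big\{1,\sqrt{n/N}\big\}.$$

A *drought slot* has surplus $-(G+B+1)$. A *season* is determined by a date $I\in\{1,\dots,n\}$ and an outcome $Y\in\{0,1\}$, as follows.

| Phase | Length | Surplus |
|---|---|---|
| 1 | $D$ | $1$ |
| 2 | $D$ | drought |
| 3 | $2n$ | $3a$ in slot $2I-1$, $2a$ in slot $2I$, otherwise $0$ |
| 4 | $4n$ | $(2a,3a,3a,2a)$ repeated $n$ times |
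| 5 | $D$ | drought if $Y=1$, otherwise $0$ |

A season has at most $4D$ slots. A year consists of $\lfloor T/(4D)\rfloor$ seasons, followed by slots with surplus 1.

Fix signs $\sigma_{k,i}\in\{-1,+1\}$. Under the law $\mathbb P_\sigma$, the seasons are independent. In season $k$, the date $I$ is uniform and

$$\Pr(Y=1\mid I=i)=q(1+\delta\sigma_{k,i}).$$

This is a probability because $\delta\le1-q$.

Define $r^\sigma$ to equal $D$ in slot $2i-1$ of phase 3 of season $k$ whenever $\sigma_{k,i}=+1$, and $D-1$ in every other slot. Then $r^\sigma\in\mathcal R$.

### A.2 The tracker of $r^\sigma$

The penalty has slope at most $2\varphi D\le1/2$ in absolute value.

With surplus 1, every hydrogen decision is free. Phase 1 therefore costs nothing and ends with $E=D-1$. The slots after the last season also cost nothing.

In a drought slot every draw satisfies $y\ge-1-B$. Hence, for feasible draws,

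$$C_t(y)=c_0+\kappa y,\qquad c_0=G+\kappa(B+1).\tag{10}$$

Since $\kappa\eta>1$, the tracker empties the battery and chooses $u=-\min\{1,E\}$. Both stores are empty after phase 2.

Now consider a slot of phase 3 or 4 that starts from $(b,E)$ with $E\le D/4$. Let $A=b+s_t$ be the free energy, and suppose $A\le6a$. Negative $u$ is worse than $u=0$. The best positive decision is $u=\max\{m,A\}$, because the marginal value of hydrogen lies strictly between 0 and the diesel price.

If $A\ge m$, the electrolyzer runs. If $A<m$, it runs exactly when the diesel cost $5a-A$ is less than the penalty saving

$$g=\varphi m\big(2(r_t-E)-m\big)=a\,\frac{2(r_t-E)-m}{D-1}.$$

For $r_t=D-1$ we have $1.2a<g<2a$. For $r_t=D$ we have $g<3a$, and also $g>2a$ if $E=0$. This gives three rules:

- If $A\le2a$, the electrolyzer stays off.
- If $r_t=D-1$, it stays off for $A\le3a$ and runs for $A\ge3.8a$.
- If $r_t=D$, $E=0$ and $A=3a$, it runs.

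Each run empties the battery. We follow the two possible signs.

*Suppose $\sigma_{k,I}=-1$.* The tracker stores the first pulse of phase 3 and runs on the second. It enters phase 4 with $(b,E)=(0,m)$. In each period of that phase, $A/a$ takes the values $2,\ 3+2\beta,\ 3,\ 2+3\beta$. The period produces $10a$ and ends with $b=0$.

*Suppose $\sigma_{k,I}=+1$.* The tracker runs on the first pulse and stores the second. It enters phase 4 with $(b,E)=(2a\beta,m)$. In each period, $A/a$ takes the values $2+2\beta,\ 3,\ 3+3\beta,\ 2$. The period produces $(8+3\beta)a\ge10.7a$ and ends with $b=2a\beta$.

In both cases $E\le m+11an\le D/4$, $A\le6a$ and $b\le3a\le B$ throughout, so the rules apply. The hydrogen levels $X_\pm$ after phase 4 satisfy

$$X_+-X_-\ge0.7an.\tag{11}$$

In phase 5, the tracker uses all its hydrogen if $Y=1$. It pays nothing if $Y=0$.

### A.3 Cost of a season

For an arbitrary controller, let $X'$ and $X$ be its hydrogen levels after phases 2 and 4. Let $\Sigma=5a+10an$ be the total surplus of phases 3 and 4.

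In drought slots, use (10) and $y\ge\eta u+v$. In phases 3 and 4, use $C_t(y)\ge y-s_t\ge u+v-s_t$. Summing over the slots, the season costs at least

$$\big[Dc_0+\kappa\eta(X'-D)-\kappa B\big]+\big[X-X'-B-\Sigma\big]+Y\big[Dc_0-\kappa\eta X-\kappa B\big].$$

Put $\Gamma(Y)=(1+Y)Dc_0-\kappa\eta D-\Sigma$. Since $\kappa\eta>1$ and $X'\ge0$,

$$\text{cost}\ \ge\ \Gamma(Y)+(1-\kappa\eta Y)X-3\kappa B.\tag{12}$$

For the tracker, these slot inequalities are equalities, except that storing a surplus $s_t$ loses $(1-\beta)s_t$. Since $\Sigma\le D$, its level $X^{\rm tr}\in\{X_-,X_+\}$ satisfies

$$\text{tracker's cost}\ \le\ \Gamma(Y)+(1-\kappa\eta Y)X^{\rm tr}+\kappa+B+(1-\beta)D.\tag{13}$$

### A.4 Information in the historical years

Draw all signs independently and uniformly. Fix a season $k$ and write $\theta=\sigma_{k,I}$, where $I$ is its date in the new year.

Given the signs and everything observed before phase 5, the mean of $1-\kappa\eta Y$ is $-\delta\theta$. By (12) and (13), the learner's expected excess cost in this season is at least

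$$\delta\big(\mathbb E[\theta X^{\rm tr}]-\mathbb E[\theta X]\big)-O(1)-(1-\beta)D.\tag{14}$$

By (11), $\mathbb E[\theta X^{\rm tr}]\ge0.35an$.

To bound $\mathbb E[\theta X]$, condition on $I=i$, on all signs other than $\sigma_{k,i}$, on the earlier seasons of the new year, and on the learner's randomness. The sign $\sigma_{k,i}$ remains uniform, and $X\in[0,D]$ becomes a function of the historical years.

A historical year depends on this sign only if its date in season $k$ is $i$, which has probability $1/n$. The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. The divergence between the two laws of the history is therefore

$$\frac Nn\,\mathrm{kl}\big(q(1+\delta),q(1-\delta)\big)\le\frac{8N\delta^2}{n(1-q)}.$$

By Pinsker's inequality, their total variation distance is at most $2\delta\sqrt{N/(n(1-q))}\le a/50$. Hence

$$\mathbb E[\theta X]\le\frac D2\cdot\frac a{50}\le0.2an.$$

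Thus (14) is at least $0.15\,\delta an-O(1)-(1-\beta)D$. The number of seasons lies between $T/(8D)$ and $T/(4D)$. Summing gives (7) on average over $\sigma$, and therefore for some $\sigma$. ∎

For Remark 2, replace $X$ in (12) by the level $W$ slots earlier, or by $E_0$ if fewer slots have elapsed. This changes the right side by at most $\kappa W$. The earlier level depends only on weather up to the end of phase 4, so the rest of the proof is unchanged.

## Appendix B. Proof of the general upper bound

**Lemma 1 (Perturbed leader [9]).** *Fix the losses, in $[0,1]$, of $n$ experts over $L$ rounds. Draw independent exponential variables $\zeta_1,\dots,\zeta_n$ of rate $\alpha$. Let $i_t$ minimize the loss of expert $i$ before round $t$ minus $\zeta_i$. Let $S$ count the rounds $t\le L$ with $i_{t+1}\ne i_t$. The total loss of the selected experts exceeds that of any fixed expert by at most $Z=S+\max_i\zeta_i$, and*

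$$\mathbb EZ\le\alpha L+(1+\ln n)/\alpha.$$

*Proof.* Write $f_t(i)$ for the losses. Induction on $L$ gives

$$\sum_tf_t(i_{t+1})-\zeta_{i_1}\le\sum_tf_t(i)-\zeta_i\quad\text{for every }i.$$

Replacing $i_{t+1}$ by $i_t$ adds at most $S$. Given $i_t=i$ and the other perturbations, memorylessness shows that the lead of $i$ exceeds 1 with probability at least $e^{-\alpha}$. Hence $\mathbb ES\le\alpha L$. Finally, $\mathbb E\max_i\zeta_i\le(1+\ln n)/\alpha$. ∎

*Proof of Theorem 2.* Use the references in $\mathcal R$ as experts. There are at most $(D+1)3^{T-1}\le6^T$ of them. An expert's loss is the scaled slot cost of its tracker, restarted each year. Draw $U$ uniformly from $\{0,\dots,N\}$, run Lemma 1 through $U$ historical years, and continue it through the new year.

A controller whose two levels are at least those of a tracker can copy that tracker's decisions, truncated at the capacities. It pays no more, and its levels remain at least as high.

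The learner starts the new year by copying the current leader. After each change of leader, it fills both stores and then copies the current leader again. Since $G\ge1$, filling is feasible within $D+\lceil B/\beta\rceil$ slots. Each change therefore costs $O(D)$.

The new year is distributed as a uniformly chosen year in a run of Lemma 1 on $N+1$ independent years. Consequently,

$$\mathrm{Reg}=O\Big(\alpha DT+\frac{T}{\alpha N}\Big).$$

Taking $\alpha=(DN)^{-1/2}$ proves the theorem. ∎

## Appendix C. Proof of the polylogarithmic bound

By rescaling $\varepsilon$, it suffices to prove $\mathrm{Reg}=O(\varepsilon T)$ when $1/\varepsilon$ is an integer and $N\ge h^5\varepsilon^{-7}$. If $D<h\varepsilon^{-3}$, Theorem 2 gives this. We may therefore assume $\ell\le\varepsilon D$.

### C.1 Comparison of trackers

We first construct $\mathcal S$ in case (b). As the weather ranges over $\Xi$, the functions $u\mapsto C_t(p(u))$ have finitely many slopes. Their breakpoints and domain endpoints are rational, with some common denominator $Q$.

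A minimizer of (4) is such a point, or reaches level $0$ or $D$, or reaches level $r_t-\lambda/(2\varphi)$ for one of the slopes $\lambda$. By induction, every reachable level belongs to

$$\mathcal S=[0,D]\cap\bigcup_\lambda\big(Q^{-1}\mathbb Z-\lambda/(2\varphi)\big),$$

where the union includes $\lambda=0$. This set has $O(D)$ elements.

**Lemma 2.** *Consider two trackers with the same weather and reference.*

1. *At equal battery levels, the tracker with more hydrogen chooses a $u$ that is no larger.*
2. *In case (a), if one tracker starts with at least as much energy in both stores, this order persists, and its cost is no larger in any slot.*
3. *In case (b), the difference $d_t$ of their hydrogen levels satisfies $\min\{d_t,-2\}\le d_{t'}\le\max\{d_t,2\}$ for $t'\ge t$.*

*Proof.* (1) Suppose $E^+>E$ and $u^+>u$. Exchange the two decisions. The new final levels lie strictly between the old ones and have the same sum. The total penalty falls and the total cost is unchanged, which contradicts optimality.

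(2) The objective (4) is strictly convex, so its minimizer is unique. We raise one level at a time.

First let $E^+>E$ at a common battery level. Part (1) gives $u^+\le u$. This orders the costs and, through (5), the next battery levels. Suppose that $E^++u^+<E+u$, and exchange the two final levels. The new decisions lie between $u^+$ and $u$ and have the same sum. By convexity the total objective does not increase, which contradicts uniqueness.

Next let $b^+>b$ at a common hydrogen level. Put $y=p(u)-b$ and $y^+=p(u^+)-b^+$. If $u^+<u$, exchanging the decisions moves the arguments of $C_t$ into $[y^+,y]$ and preserves their sum. This again contradicts uniqueness, so $u^+\ge u$.

Suppose now that $y^+>y$, and let $\tau=(y^+-y)/(p(u^+)-p(u))\in(0,1)$. Replace $u$ by $(1-\tau)u+\tau u^+$, and $u^+$ by $\tau u+(1-\tau)u^+$. By convexity of $p$, the new arguments of $C_t$ are at most $y^+$ and $y$, respectively. The total penalty does not increase either, which is another contradiction.

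Thus $y^+\le y$, which orders the costs. It also gives $0\le p(u^+)-p(u)\le b^+-b$. Since $\psi^{-1}$ is 1-Lipschitz, (5) orders the next battery levels.

(3) By part (1), a positive difference cannot increase in the next slot, and a negative difference cannot decrease. The difference changes by at most 2 per slot. ∎

The definitions (8) have the following consequences:

- $\Phi_k$ maps $[0,D]$ into itself, and is nondecreasing and 1-Lipschitz.
- $U_k(e):=\Phi_k(e)-e$ is therefore nonincreasing. Also $|U_k|\le\ell+1\le2\ell$, because $|F_k(j)-j|\le\ell$ and $\lceil e\rceil\in\mathcal S$.
- $\Psi_k$ is nonincreasing, nonnegative and $O(\ell)$.
- Both functions depend on $r$ only through its values in block $k$.

Let $e_k$ be the hydrogen level of the actual tracker of $r$ after block $k$. Then

$$e_k\le\Phi_k(e_{k-1}),\qquad \text{its cost in block }k\ \ge\ \Psi_k(e_{k-1}).\tag{15}$$

In case (a), this follows from Lemma 2(2) with $j=\lceil e_{k-1}\rceil$. In case (b), take $j=e_{k-1}$.

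### C.2 The online stage attains the optimistic cost

Define $\hat J(r,\xi)=\sum_{k=1}^K\Psi_k(\hat e_{k-1})$.

**Lemma 3.** *For every $r$ and $\xi$, Stage 2 run with reference $r$ is feasible and has expected cost at most $\hat J(r,\xi)+O(\varepsilon T)$.*

*Proof.* **One block.** Put $e=\hat e_{k-1}$, and let $S$ and $Z$ be as in Lemma 1. The losses do not depend on the perturbations, so

$$\mathbb E(1+Z)=O(\varepsilon\ell+h/\varepsilon)=O(\varepsilon\ell).$$

In case (a), Lemma 2(2) shows that every candidate costs no more in each slot than candidate $j_0$. The selected decisions therefore cost at most $V_k(j_0)=\Psi_k(e)$. By Lemma 1, their hydrogen changes sum to at least $\max_{j\ge j_0}(F_k(j)-j)-2Z$. Since $F_k$ is nondecreasing, the maximum in (8) is attained at some $j\ge j_0$. This sum is hence at least $\Phi_k(e)-e-1-2Z$.

In case (b), Lemma 1 bounds the selected cost by $\Psi_k(e)+O(Z)$. Compare any candidate with the tracker started at $e$. Their initial difference is at most 1, so by Lemma 2(3) it never exceeds 2, and it falls by at most 4 over any interval. The selected hydrogen changes therefore sum to at least $F_k(e)-e-4(S+1)$. Lemma 2(3) also gives $F_k(j)-F_k(e)\le\max\{j-e,2\}$ for every $j$, so $\Phi_k(e)\le F_k(e)+2$.

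Pauses add $O(S+1)$ to the cost and remove $O(S+1)$ from the requested hydrogen. Thus, in both cases, there is $\Delta_k\ge0$ with $\mathbb E\Delta_k=O(\varepsilon\ell)$ such that

$$\text{requested hydrogen}\ge\Phi_k(e)-e-\Delta_k,\qquad \text{cost of the requests}\le\Psi_k(e)+\Delta_k.\tag{16}$$

**Truncation.** Outside pauses, the actual battery holds at least as much as the selected one. Truncation at a capacity only lowers the draw.

The remaining possibility is a *shortage*, in which a request $u<0$ is raised to $u'=-E\le0$. Its size is $u'-u$, and it increases the draw by at most $u'-u\le1$. The new draw is feasible:

- If $v\le0$, it is at most 0.
- If $v>0$, then (5) shows that the requested draw was at most $s_t$. The new draw is at most $s_t+1\le\xi^R_t+G$.

A shortage therefore adds at most $\kappa$ times its size to the cost.

**Total shortage.** Let $\mu_k=\hat e_k-\Phi_k(\hat e_{k-1})$, so that $0\le\mu_k\le\min\{D,2\nu(k)/\varepsilon\}$. At most $K/2^i$ indices are divisible by $2^i$, and $2^h\ge D$. Hence

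$$\sum_k\mu_k\le2hK/\varepsilon+K\le3\varepsilon T.$$

For $t$ in block $k$, let $z_t$ be $\hat e_{k-1}$ plus the hydrogen requests of that block up to $t$. Put $z_0=E_0$. Then $-\ell\le z_t\le D+\ell$. By (16), the increments of $z$ exceed the requests only at block boundaries, and there by at most $\Delta_k+\mu_k$.

Let $t$ be 0 or a slot in which the tank overflows. Let $t'$ be the last shortage before the next overflow or the end of the year, if there is one. Then $z_t-E_t\le\ell$ and $E_{t'}=0$. The total shortage in $(t,t']$ equals $E_{t'}-E_t$ minus the requests in that interval. It is therefore at most $2\ell$ plus the terms $\Delta_k+\mu_k$ with $t\le k\ell<t'$.

These intervals are disjoint and contain all shortages. Each one that starts with an overflow lasts at least $D$ slots, since the tank goes from full to empty. The expected total shortage is at most

$$2\ell(1+T/D)+\sum_k(\mathbb E\Delta_k+\mu_k)=O(\varepsilon T).$$

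The idle remainder costs $O(\ell)=O(\varepsilon T)$. Together with (16), this proves the lemma. ∎

### C.3 A trajectory that reads little of the reference

Fix $r$ and $\xi$, and put $M=(h/\varepsilon)^3$. We define random levels $\tilde e_k$, which are used only in the analysis.

Let $\tilde e_0=E_0$, and let $\tilde e_k=D$ if $\nu(k)\ge2^h$. For any other $k$, put $L=\nu(k)$ and $\pi=\min\{1,M/L\}$. For $k-L<i\le k$, let $\omega_{k,i}$ equal $1/\pi$ with probability $\pi$, and 0 otherwise. All these weights are independent. With $\Pi$ the projection onto $[0,D]$, set

$$y_{k-L}=\tilde e_{k-L},\qquad y_i=\Pi\big(y_{i-1}+\omega_{k,i}U_i(y_{i-1})\big),\qquad \tilde e_k=\min\{D,\ y_k+L/\varepsilon\}.$$

Call this computation the *link* from $k-L$ to $k$. Each passage from $k$ to $k-\nu(k)$ deletes the lowest binary digit 1. Thus $\tilde e_k$ is obtained from a constant through at most $h$ links.

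**Lemma 4.** *For each $k$, with probability at least $1-16\varepsilon$ we have $e_k\le\tilde e_k\le\hat e_k$.*

*Proof.* In one link, let $x_i=\Phi_i(x_{i-1})$ be the exact iteration from the same starting level. Projection is nonexpansive, and $\mathbb E\omega_{k,i}=1$. Since $U_i$ is nonincreasing, $(x-y)(U_i(x)-U_i(y))\le0$. Expanding the square gives

$$\mathbb E(x_i-y_i)^2-\mathbb E(x_{i-1}-y_{i-1})^2\le\mathbb E\big(U_i(x_{i-1})-\omega_{k,i}U_i(y_{i-1})\big)^2\le16\ell^2/\pi.$$

If $L\le M$, then $x_k=y_k$. Otherwise $\mathbb E(x_k-y_k)^2\le16\ell^2L^2/M$. In either case,

$$\Pr\big(|x_k-y_k|>L/\varepsilon\big)\le16\ell^2\varepsilon^2/M=16\varepsilon/h.$$

Suppose that the claimed order holds at $k-L$ and that $|x_k-y_k|\le L/\varepsilon$. Monotonicity of the maps $\Phi_i$, together with (15) and (9), gives

$$e_k\le x_k\le\tilde e_k\le\min\{D,x_k+2L/\varepsilon\}\le\hat e_k.$$

The order holds at 0. It also holds whenever $\nu(k)\ge2^h$, since then $\tilde e_k=\hat e_k=D$. A union bound over at most $h$ links completes the proof. ∎

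### C.4 Generalization

Define $\tilde J(r,\xi)=\mathbb E_\omega\sum_{k=1}^K\Psi_k(\tilde e_{k-1})$. Each $\Psi_k$ is nonincreasing and $O(\ell)$. Lemma 4 and (15) therefore give, for all $r$ and $\xi$,

$$\hat J(r,\xi)\le\tilde J(r,\xi)+O(\varepsilon T),\qquad \tilde J(r,\xi)\le J(r,\xi)+O(\varepsilon T).\tag{17}$$

Write $\mathbb Pf$ for the mean of $f(\xi)$, and $\mathbb P_Nf$ for its average over the historical years. For a finite class $\mathcal F$ with values in $[0,R]$, Hoeffding's lemma gives the standard bound

$$\mathbb E\max_{f\in\mathcal F}(\mathbb P-\mathbb P_N)f\le R\sqrt{\ln|\mathcal F|/(2N)}.$$

Fix the weights $\omega$. The term $\Psi_k(\tilde e_{k-1})$ depends on $r$ only through block $k$ and the blocks with nonzero weight in at most $h$ links. Their number $n_k$ satisfies $\mathbb E_\omega n_k\le1+hM$.

A reference has at most $(D+1)3^{\ell-1}\le6^\ell$ possible restrictions to a block. As $r$ varies, this term therefore ranges over at most $6^{\ell n_k}$ functions of $\xi$. Apply the finite class bound to each term, and average over $\omega$ using Jensen's inequality:

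$$\mathbb E\max_{r\in\mathcal R}(\mathbb P-\mathbb P_N)\tilde J(r,\cdot)=O\Big(T\sqrt{\ell hM/N}\Big)=O\Big(T\sqrt{h^5\varepsilon^{-5}/N}\Big)=O(\varepsilon T).\tag{18}$$

By Lemma 3, (17) and (18), the expected cost of Algorithm 1 is at most

$$\mathbb E\,\mathbb P_NJ(\hat r,\cdot)+O(\varepsilon T)\ \le\ \min_{r\in\mathcal R}\mathbb PJ(r,\cdot)+O(\varepsilon T).$$

The last step uses the choice of $\hat r$ in Stage 1. This proves Theorem 3. ∎
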